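# Sharp Excitation Thresholds for Flux and Speed Observation of Induction Motors near Steady State with Unknown Rotor Resistance and Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the excitation of an induction motor may vanish if its flux, speed, rotor resistance and constant load torque are to be recovered from noisy stator currents and voltages. The motor approaches a steady state of nonzero stator frequency, with a nondegenerate flux or speed ripple of size $\epsilon_k$ in the $k$-th time window. Under finite-energy noise, a convergent observer exists if and only if $\sum\epsilon_k^2=\infty$. Under Ornstein–Uhlenbeck noise of known law on both measurements, with $\epsilon_k$ known, an observer converging in probability exists if and only if $\sum\epsilon_k^4=\infty$. The exponent returns to two if the ripple waveform repeats. For small ripples we also find the minimax error of the resistance up to constant factors. On the same trajectories, the observer of Pyrkin *et al.* requires $\sum\epsilon_k^6=\infty$ even without noise, and this exponent is attained.

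## I. INTRODUCTION

In steady state, the terminals of an induction motor (IM) cannot separate the rotor resistance from the speed. The usual remedy is to superimpose a ripple on the flux. Since the ripple disturbs the drive, one would like it to die out.

Pyrkin *et al.* [1] proposed a dynamic regressor extension and mixing based adaptive observer (DREMBAO) that allows this. Its flux and resistance estimates converge when a $6\times6$ determinant $\Delta_e$ is not square integrable. Sharpening this condition, and relating it to operating modes of the motor, was left open in [1]. We study the following question.

**Minimal Excitation Problem** A voltage-fed IM with unknown rotor resistance and load torque tends to a steady state, and only its stator current and voltage are measured. How fast may the ripple vanish

- if DREMBAO is to converge?
- if *some* observer is to converge in spite of measurement noise?

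For nonzero stator frequency and nondegenerate ripples of size $\epsilon_k$ (Assumption 1), the answers are as follows.

| Observer | Noise on current and voltage | Ripple waveform | Condition |
|---|---|---|---|
| Best possible | finite energy | may vary | iff $\sum\epsilon_k^2=\infty$ |
| Best possible | Ornstein–Uhlenbeck | repeats | iff $\sum\epsilon_k^2=\infty$ |
| Best possible | Ornstein–Uhlenbeck | may vary | iff $\sum\epsilon_k^4=\infty$ |
| DREMBAO | none | any | only if $\sum\epsilon_k^6=\infty$ |

The waveform is never known to the observer. In the two middle rows the noise law and the sizes $\epsilon_k$ are known, and convergence is in probability.

**State of the Art** We know of no earlier matching upper and lower bounds for this problem. The closest results are these.

- Flux injection for resistance adaptation goes back at least to [2]. A local design under persistent excitation is given in [3]. Exactly indistinguishable IM trajectories are studied in [4].
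- Estimators developed after [1], such as [5], need only interval excitation when the regression is exact, and remain bounded under disturbances. Proposition 4 shows that, for the IM, a transient that settles is not enough for convergence under finite-energy noise.
- Diminishing excitation is classical for linear systems [6]. A recent self-regulating scheme for exact linear regressions is given in [7].
- Fourth powers of a weak signal are familiar in statistics. They underlie the $\sqrt n$ growth condition for linear errors-in-variables models [8] and the limits of Gaussian signal detection [9]. The additional difficulty here is that the model is nonlinear, its state is unknown, and the ripple rides on a large signal that carries no information on the resistance.

**About the Paper** The argument has three components.

**C1** An exact polynomial equation for the resistance whose sensitivity is of *first* order in the ripple. It combines the flux norm identity of [1] with the mechanical equation. Eliminating the flux for each candidate resistance is an idea of Bernard and Praly [10] for synchronous motors.

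**C2** Exact removal of the noise bias from this equation, as in adjusted least squares [11].

**C3** A family of exact motor trajectories made of flux pulses. We give the pulses random signs, as in [9], and apply the van Trees inequality [12].

Section II states the assumptions and Section III gives the polynomial equation. The observers are built in Sections IV and V, and Section VI proves the matching lower bounds. Section VII treats DREMBAO. Sections VIII and IX contain an example and conclusions.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$ and write $z\cdot z'=\operatorname{Re}(\bar zz')$, $z\times z'=\operatorname{Im}(\bar zz')$, $p=d/dt$ and $\mathsf I[f](t)=\int_0^tf$. A window length $T>0$ is fixed, and $f_k(t):=f(kT+t)$ for $t\in[0,T]$. Unmarked norms and distances are those of $\mathcal L_2$. Hilbert spaces are taken over $\mathbb R$, and a polynomial is a finite sum of bounded multilinear maps evaluated on the diagonal. The positive constants $c,C$ may change from line to line.

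## II. PROBLEM FORMULATION

With the motor parameters of [1] and $\beta=M/L_r$, define
$$
a=\frac{R_r}{L_r},\quad m=Mi,\quad u=\frac{v-R_si}{\beta},\quad l_\sigma=\frac{\sigma L_s}{\beta M},\quad \kappa=\frac{n_p^2}{JL_r},\quad \tau=\frac{n_pT_L}{J}.
$$
Let $\lambda$ be the rotor flux and $\omega$ the electrical rotor speed. The model of [1] becomes
$$
\dot\lambda=a(m-\lambda)+j\omega\lambda,\qquad \dot\lambda+l_\sigma\dot m=u,\qquad \dot\omega=\kappa\,\lambda\times m-\tau. \tag{1}
$$
The constants $l_\sigma,\kappa$ are known, while $a,\tau$ are not. We assume that $a$ lies in a known interval $A=[a_-,a_+]$ with $0<a_-<a_+$. The terminal signal $y=(m,u)$ is an invertible linear function of $(i,v)$.

For $\lambda=re^{j\theta}\ne0$, the first and last equations in (1) are equivalent to
$$
m=(1+q)\lambda,\qquad q=\frac{\dot r}{ar}+j\,\frac{\dot\omega+\tau}{\kappa r^2},\qquad \dot\theta=\omega+a\operatorname{Im}q. \tag{2}
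$$
Hence any $C^2$ functions $r>0$ and $\omega$ define a solution, with the voltage given by the middle equation in (1).

A steady state is specified by its flux norm $r_*$, normalized slip $s$ and stator frequency $\varpi$:
$$
\begin{gathered}
\tau=\kappa r_*^2s,\qquad \omega_*=\varpi-as,\qquad \lambda_*=r_*e^{j(\varpi t+\phi)},\\
y_*=(m_*,u_*)=\big(1+js,\ j\varpi[1+l_\sigma(1+js)]\big)\lambda_* .
\end{gathered} \tag{3}
$$
The signal $y_*$ does not depend on $a$. The unknown triple $(r_*,s,\varpi)$ belongs to a known nonempty compact set $\mathcal O\subset\{r_*>0,\ \varpi\neq0\}$.

Let $\epsilon=(\epsilon_k)_{k\ge0}$ be a sequence in $(0,1]$ that tends to zero. Let $\mathcal N_d$ be the real span of $1,t,\dots,t^d,\cos\varpi t,\sin\varpi t$ on $[0,T]$.

**Assumption 1.** The functions $r>0$ and $\omega$ are $C^2$. For some steady state (3) with the same $a$ and $\tau$, and some $K$, the ripple $w=(\tilde r,\tilde\omega)=(r-r_*,\omega-\omega_*)$ satisfies, for all large $k$,
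$$
\|w_k\|_{C^2}\le K\epsilon_k, \tag{4}
$$
$$
\operatorname{dist}(\tilde r_k,\mathcal N_0)+\operatorname{dist}(\tilde\omega_k,\mathcal N_2)\ge\epsilon_k/K. \tag{5}
$$

Condition (5) asks that a fixed fraction of the ripple be something other than an offset, a slow speed drift or an oscillation at the stator frequency. Either the flux or the speed may supply this fraction. We use three classes of trajectories.

- $\mathcal C$ contains all solutions that satisfy Assumption 1.
- $\mathcal C_K$ contains those satisfying (4) and (5) for every $k\ge0$ with the given $K$.
- $\mathcal C^{\rm rep}\subset\mathcal C$ contains those with a repeating waveform, meaning that $w_k/\epsilon_k$ converges in $C^2[0,T]$.

By (1), (2) and (4), on any window where $\epsilon_k$ is small,
$$
\lambda-\lambda_*,\quad \dot\lambda-\dot\lambda_*,\quad y-y_*,\quad q-js,\quad \dot\theta-\varpi\quad\text{are uniformly } O(\epsilon_k), \tag{6}
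$$
where $\phi$ is chosen to match the flux angle at the start of that window.

The trajectory is deterministic and the measurement is $Y=y+e$. We consider two kinds of noise.

**N1** The signal $e$ is an arbitrary element of $\mathcal L_2(0,\infty)$.

**N2** We have $e=\varsigma\Sigma\xi$, where $\xi$ is the stationary solution of $d\xi=-\nu\xi\,dt+\sqrt{2\nu}\,dW$ in $\mathbb R^4$ and $W$ is a standard Wiener process. The level $\varsigma\in(0,1]$, the bandwidth $\nu>0$ and the invertible matrix $\Sigma$ are known.

An *observer* is any measurable causal function of $Y$. It may depend on $\epsilon$ and on all known data. It *converges on a class* if its errors in $\lambda,\omega,a,\tau$ tend to zero along every trajectory of the class. This must hold for every $e$ under N1, and in probability under N2.

## III. A POLYNOMIAL REGRESSION EQUATION

Let $\mathbb H=\mathcal L_2([0,T];\mathbb C^2)$, and let $\mathcal S\subset\mathbb H$ be the compact set of steady-state signals (3). In what follows, $b$ denotes a candidate value of $a$. Both lemmas of this section are proved in the Appendix.

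**Lemma 1.** There is an explicit polynomial $D:\mathbb H\times\mathbb R\to\mathcal L_2([0,T]^2;\mathbb C)$, depending only on $l_\sigma,\kappa,T$, with the following properties.

(i) $D(e^{j\phi}y,b)=D(y,b)$ for all real $\phi$.

(ii) $D(y_k,a)=0$ on every window of every solution of (1). In particular, $D=0$ on $\mathcal S\times A$.

(iii) For each $K$ there are $\bar\epsilon,c>0$ such that, if (4) and (5) hold on window $k$ and $\epsilon_k\le\bar\epsilon$, then
$$
\|D(y_k,b)\|\ge c\,\epsilon_k|b-a|\qquad\text{for all } b\in A.
$$

Under N2 the ripple eventually lies far below the noise, so any persistent bias would dominate it. For a polynomial the bias can be removed exactly. Recall that $e_0$ is the noise on the first window, and set
$$
(\mathcal EP)(y)=\mathbb E\,P(y+e_0),\qquad P^\sharp=\sum_{l\ge0}(1-\mathcal E)^lP.
$$

**Lemma 2.** Assume N2. Let $P$ be a Hilbert-valued polynomial on $\mathbb H$, and let $(y_k)$ be bounded. Then the sum defining $P^\sharp$ is finite and, for all real weights $\gamma_k$,
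$$
\mathbb E\Big\|\sum_{k<n}\gamma_k\big[P^\sharp(Y_k)-P(y_k)\big]\Big\|^2\le C\varsigma^2\sum_{k<n}\gamma_k^2\big(\|\nabla P(y_k)\|^2+\varsigma^2\big).
$$
The constant depends only on $P,T,\Sigma,\nu$ and the bound on $(y_k)$.

## IV. ROTOR RESISTANCE ESTIMATION

Let $Q=\|D\|^2$, and define
$$
\gamma_k=\frac{\epsilon_k^2}{\varsigma^2(\varsigma^2+\epsilon_k^2)},\qquad \mathcal I_n=\sum_{k<n}\gamma_k\epsilon_k^2=\sum_{k<n}\frac{\epsilon_k^4}{\varsigma^2(\varsigma^2+\epsilon_k^2)}.
$$
At time $nT$, let $\hat a_n$ be the smallest minimizer over $b\in A$ of one of the criteria
$$
\sum_{k<n}Q(Y_k,b), \tag{7a}
$$
$$
\Big\|\sum_{k<n}\epsilon_kD^\sharp(Y_k,b)\Big\|^2, \tag{7b}
$$
$$
\sum_{k<n}\gamma_kQ^\sharp(Y_k,b). \tag{7c}
$$
Each criterion is a polynomial of bounded degree in the scalar $b$, so no initial guess is needed.

**Proposition 1.**

(a) Under N1, if $\epsilon\notin\ell_2$, then (7a) gives $\hat a_n\to a$ on $\mathcal C$.

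(b) Under N2, if $\epsilon\notin\ell_2$, then (7b) gives $\hat a_n\to a$ in probability on $\mathcal C^{\rm rep}$.

(c) Under N2, if $\epsilon\notin\ell_4$, then (7c) gives $\hat a_n\to a$ in mean square on $\mathcal C$.

(d) Under N2, for each $K$ there are $\bar\epsilon,C>0$, independent of $n,\varsigma,\epsilon$, such that, whenever $\sup_k\epsilon_k\le\bar\epsilon$, (7c) gives
$$
\sup_{\mathcal C_K}\mathbb E(\hat a_n-a)^2\le\frac{C}{1+\mathcal I_n}.
$$

*Proof.* Choose $k_0$ such that Lemma 1(iii) applies for $k\ge k_0$.

(a) The map $D$ is Lipschitz on bounded sets, so $\|D(Y_k,b)-D(y_k,b)\|\le C\|e_k\|$ uniformly on $A$. By Lemma 1 and the minimality of $\hat a_n$,
$$
\begin{aligned}
c|\hat a_n-a|\Big(\sum_{k_0\le k<n}\epsilon_k^2\Big)^{1/2}
&\le\Big(\sum_{k<n}Q(Y_k,\hat a_n)\Big)^{1/2}+C\|e\|\\
&\le\Big(\sum_{k<n}Q(Y_k,a)\Big)^{1/2}+C\|e\|\le2C\|e\|.
\end{aligned}
$$
The sum on the left diverges, which proves the claim.

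(b) By (1) and (2), $e^{-j\theta(kT)}y_k$ is the image of $w_k$ under a fixed smooth map from a neighborhood of $0\in C^2$ to $\mathbb H$. This map sends $0$ into $\mathcal S$. Lemma 1 therefore gives
$$
D(y_k,b)/\epsilon_k\to V(b)\ \text{ uniformly on }A,\qquad V(a)=0,\qquad \|V(b)\|\ge c|b-a|.
$$
Put $s_n=\sum_{k<n}\epsilon_k^2\to\infty$. Then $s_n^{-1}\sum_{k<n}\epsilon_kD(y_k,b)\to V(b)$ uniformly.

Now apply Lemma 2 to the coefficients of $D$ as a polynomial in $b$. Replacing $D(y_k,b)$ by $D^\sharp(Y_k,b)$ changes the last average by a term whose maximum over $A$ has mean square $O(1/s_n)$. By minimality, $V(\hat a_n)\to0$ in probability, and the claim follows.

(c), (d) Since $D=0$ on $\mathcal S\times A$, we have $\nabla_yQ=0$ there. Thus every coefficient of $Q$, as a polynomial in $b$, has zero gradient on $\mathcal S$. By (6), its gradient at $y_k$ is $O(\epsilon_k)$. Define
$$
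U_n(b)=\sum_{k<n}\gamma_k\big[Q^\sharp(Y_k,b)-Q(y_k,b)\big].
$$
Lemma 2 yields
$$
\mathbb E\max_A|U_n'|^2\le C\sum_{k<n}\gamma_k^2\varsigma^2(\epsilon_k^2+\varsigma^2)=C\mathcal I_n.
$$
In (c), the constant absorbs the finitely many windows $k<k_0$. We also have $Q\ge0$ and $Q(y_k,a)=0$, so minimality gives
$$
c(\mathcal I_n-\mathcal I_{k_0})(\hat a_n-a)^2\le U_n(a)-U_n(\hat a_n)\le|\hat a_n-a|\max_A|U_n'|.
$$
Hence $\mathbb E(\hat a_n-a)^2\le C\mathcal I_n/(\mathcal I_n-\mathcal I_{k_0})^2$. If $\epsilon\notin\ell_4$, then $\mathcal I_n\to\infty$, which proves (c).

In (d) we may take $k_0=0$, and all constants are uniform. The bound follows because also $|\hat a_n-a|\le a_+-a_-$. ∎

## V. FLUX, SPEED AND LOAD TORQUE OBSERVER

The other quantities follow from a least squares fit of the fundamental, a standard technique [13]. Under N1, let $L>0$ be constant. Under N2, choose $L=L(t)\le t/2$ such that
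$$
L\to\infty,\qquad L\sup\{\epsilon_k:(k+1)T\ge t/2\}\to0.
$$
On $[t-L,t]$, fit $\hat f(t')=\hat y\,e^{j\hat\varpi(t'-t)}$ to $Y(t')$. Here $\hat y=(\hat m,\hat u)\in\mathbb C^2$, and $\hat\varpi$ ranges over the frequencies that occur in $\mathcal O$. Define
$$
\hat\lambda=\frac{\hat u}{j\hat\varpi}-l_\sigma\hat m,\qquad \hat\tau=\kappa\,\hat\lambda\times\hat m,\qquad \hat\omega=\hat\varpi-\frac{\hat a_{\lfloor t/T\rfloor}\,\hat\tau}{\kappa|\hat\lambda|^2}, \tag{8}
$$
with $\hat\omega=0$ if $\hat\lambda=0$.

**Proposition 2.** In each of the cases (a)–(c) of Proposition 1, the observer (7), (8) converges on the corresponding class.

*Proof.* Under N2 all limits below are in probability. Let $y_*(t')=y^\circ e^{j\varpi(t'-t)}$ be the steady state in phase with $\lambda(t)$. By (6) and the choice of $L$, we have $y-y_*\to0$ uniformly on $[t-L,t]$. We first show that
$$
\varrho:=\sup_{\varpi'\in\mathbb R}\Big|\frac1L\int_{t-L}^t(Y-y_*)e^{-j\varpi't'}dt'\Big|\to0.
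$$
Under N1 this follows from the Cauchy–Schwarz inequality. Under N2, each scalar component of $\xi$ satisfies
$$
\sup_{\varpi'}\Big|\int_0^L\xi e^{-j\varpi't'}dt'\Big|^2\le2\int_0^L\Big|\int_0^{L-h}\xi(t'+h)\xi(t')\,dt'\Big|\,dh.
$$
The inner integral has mean $(L-h)e^{-\nu h}$. By the Gaussian fourth-moment formula, its variance is $O(L)$ uniformly in $h$. The right side thus has mean $O(L^{3/2})$, and stationarity gives $\varrho\to0$.

The optimality of the fit implies $|\hat y|\le|y^\circ|+\varrho$ and
$$
\frac1L\int_{t-L}^t|\hat f-y_*|^2\le2\varrho\,(|\hat y|+|y^\circ|)\to0.
$$
The left side is at least $|y^\circ|^2\big[1-\operatorname{sinc}^2\big(L(\hat\varpi-\varpi)/2\big)\big]$, where $\operatorname{sinc}x=\sin x/x$. Hence $L(\hat\varpi-\varpi)\to0$, and then $\hat y-y^\circ\to0$. The formulas (8) are exact at the steady state (3) when $\hat a=a$, and they are continuous near it. The result follows from (4), (6) and Proposition 1. ∎

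**Remark 1.** Under N1 the observer does not use $\epsilon$. In all cases, currents and voltages are integrated over finite windows only. The sums (7) do not forget, so it matters that the resistance is constant.

## VI. LOWER BOUNDS FOR ALL OBSERVERS

Fix a point of $\mathcal O$ and a nonzero $g\in C_c^\infty(0,T)$ with $\int g=0$ and $|g|\le1/2$. For $a\in A$ and $\eta_k=\pm\epsilon_k$, consider the solution defined by
$$
r_k=r_*(1+\eta_kg)^{-1/2},\qquad \omega\equiv\varpi-as,\qquad \tau=\kappa r_*^2s,\qquad\theta(0)=0. \tag{9}
$$
By (2), its flux angle is $\theta(kT+t)=\varpi(kT+t)+as\eta_k\mathsf I[g](t)$. Each pulse therefore returns the terminals to the same steady state $y_*$, including its phase. More precisely,
$$
(y-y_*)_k(t)=e^{j\varpi kT}\,\Xi(a,\eta_k,t), \tag{10}
$$
where $\Xi$ is smooth and vanishes for $\eta=0$ and for $t$ near $0$ or $T$.

The functions $r_*[(1+\eta g)^{-1/2}-1]/\eta$, extended by continuity to $\eta=0$, form a compact family in $C^2$ for $|\eta|\le1$. They are nonzero and compactly supported, so none belongs to $\mathcal N_0$. Hence all trajectories (9) lie in $\mathcal C_{K_0}$ for some $K_0$ independent of $\epsilon$. Those with only positive signs also lie in $\mathcal C^{\rm rep}$.

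**Proposition 3.**

(a) If $\epsilon\in\ell_2$, no estimate of $a$ converges on $\mathcal C^{\rm rep}$, under either N1 or N2.

(b) If $\epsilon\in\ell_4$, no estimate of $a$ converges on $\mathcal C$ under N2.

(c) Under N2 there is $c>0$, independent of $n,\varsigma,\epsilon$, such that every estimate based on $Y|_{[0,nT]}$ satisfies
$$
\sup_{\mathcal C_{K_0}}\mathbb E(\hat a-a)^2\ge\frac{c}{1+\mathcal I_n}.
$$

If $\mathcal O$ contains a point with $s\ne0$, the same statements hold for the speed.

*Proof.* Consider N1 with $\epsilon\in\ell_2$, and take positive signs. By (10), $e=y_*-y$ is an admissible noise. It produces the record $Y=y_*$ for every $a\in A$, so no estimate converges for two values of $a$.

Now consider N2. Observing $Y$ is equivalent to observing $Y(0)$ and the process
$$
dZ=(\varsigma\sqrt{2\nu}\,\Sigma)^{-1}\big[d(Y-y_*)+\nu(Y-y_*)\,dt\big].
$$
The law of $Y(0)$ does not depend on $a$ or on the signs, and $Y(0)$ is independent of $W$. On window $k$, according to the sign of $\eta_k$,
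$$
dZ=h_\pm\,dt+dW,\qquad h_\pm=(\varsigma\sqrt{2\nu}\,\Sigma)^{-1}(p+\nu)\big[e^{j\varpi kT}\Xi(a,\pm\epsilon_k,\cdot)\big].
$$
Put $\rho=\epsilon_k/\varsigma$, and let a prime denote $\partial/\partial a$. Taylor expansion in $\eta$, together with $\varsigma\le1$, gives
$$
\|h_\pm\|+\|h_\pm'\|\le C\rho,\qquad \|h_+'+h_-'\|\le C\epsilon_k^2/\varsigma\le C\rho^2. \tag{11}
$$

Choose the signs independently and uniformly. Given $a$, the increments of $Z$ on different windows are independent. Write $Z(f)=\int f\cdot dZ$ over window $k$. The likelihood of that window relative to Wiener measure is
$$
\tfrac12\sum_\pm\exp\big(Z(h_\pm)-\tfrac12\|h_\pm\|^2\big).
$$
Its logarithmic derivative in $a$ is the score
$$
S=\tfrac12Z(h_+'+h_-')+\tfrac12\tanh(\Lambda)\,Z(h_+'-h_-')-\sum_\pm\frac{1\pm\tanh\Lambda}{2}\langle h_\pm,h_\pm'\rangle,
$$
where $\Lambda=\tfrac12Z(h_+-h_-)-\tfrac14(\|h_+\|^2-\|h_-\|^2)$.

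Suppose $\rho\le1$. Then $\mathbb EZ(f)^4\le C\|f\|^4$ and $\mathbb E\Lambda^4\le C\rho^4$. By (11) and $|\tanh\Lambda|\le|\Lambda|$, each of the three terms of $S$ has mean square $O(\rho^4)$.

For every $\rho$, the score $S$ is the conditional expectation, given $Z$, of the score with the sign revealed. That score has mean square $O(\rho^2)$. Consequently,
$$
\mathbb ES^2\le C\min(\rho^2,\rho^4)\le\frac{2C\rho^4}{1+\rho^2}.
$$
Summing over windows shows that the Fisher information $F_n(a)$ of $Y|_{[0,nT]}$ is at most $C\mathcal I_n$.

We use the van Trees inequality [12]. For a likelihood smooth in $a$ with centered score, and a smooth prior density $\pi$ vanishing at the ends of $A$, it states that every estimate satisfies
$$
\int_A\mathbb E_a(\hat a-a)^2\,\pi\,da\ \ge\ \Big(\int_AF_n\pi\,da+\int_A\frac{\pi'^2}{\pi}\,da\Big)^{-1}.
$$
A squared-cosine prior makes the last integral finite. The Bayes risk is then at least $c/(1+\mathcal I_n)$, which proves (c).

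If $\epsilon\in\ell_4$, this bound stays away from zero. A convergent estimate, clipped to $A$, would have vanishing Bayes risk by dominated convergence. This proves (b).

With positive signs only, $F_n\le C\varsigma^{-2}\sum_k\epsilon_k^2$, and the same argument completes (a). Finally, $\omega=\varpi-as$ along (9), so for $s\ne0$ an estimate of the speed yields one of $a$. ∎

Propositions 1–3 together give the main result.

**Corollary 1.** A convergent observer exists

- on $\mathcal C$ under N1 if and only if $\epsilon\notin\ell_2$;
- on $\mathcal C^{\rm rep}$ under N2 if and only if $\epsilon\notin\ell_2$;
- on $\mathcal C$ under N2 if and only if $\epsilon\notin\ell_4$.

Moreover, under N2, for $K\ge K_0$ and $\sup_k\epsilon_k\le\bar\epsilon(K)$,
$$
\inf_{\hat a}\ \sup_{\mathcal C_K}\ \mathbb E(\hat a-a)^2\ \asymp\ \Big(1+\sum_{k<n}\frac{\epsilon_k^4}{\varsigma^2(\varsigma^2+\epsilon_k^2)}\Big)^{-1}.
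$$
The infimum is over estimates at time $nT$, and the implied constants do not depend on $n,\varsigma,\epsilon$.

The obstruction under N1 also applies to individual trajectories, without Assumption 1.

**Proposition 4.** Consider a solution of (1) with $r,\omega\in C^2$, with $r,1/r,\omega$ bounded, and with $\dot r,\ddot r,\dot\omega,\ddot\omega\in\mathcal L_2$. For every $b>0$ there is a solution with resistance parameter $b$, the same flux and the same load, whose terminal signal $y^b$ and speed $\omega^b$ satisfy
$$
y^b-y\in\mathcal L_2,\qquad \omega^b-\omega-\frac{(a-b)\tau}{\kappa r^2}\to0.
$$
For $b\ne a$, no observer converges on both solutions under N1.

*Proof.* The hypotheses imply that $\dot r,\dot\omega\to0$, that $\dot\lambda$ is bounded and that $\ddot\theta\in\mathcal L_2$. Let $\omega^b$ solve the linear equation
$$
\omega^b+\frac{b(\dot\omega^b+\tau)}{\kappa r^2}=\dot\theta.
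$$
By (2), this defines a solution with the same $\lambda$ and $\tau$. The variable $z=\dot\omega^b/r^2$ satisfies
$$
\frac b\kappa\dot z+r^2z=\ddot\theta-\frac{b\tau}{\kappa}\,p[r^{-2}]\in\mathcal L_2.
$$
Since $r$ is bounded above and away from zero, $z,\dot z\in\mathcal L_2$. Thus $z\to0$, which gives the limit for the speeds. Furthermore,
$$
m^b-m=\lambda\Big[\Big(\frac1b-\frac1a\Big)\frac{\dot r}{r}+\frac j\kappa\Big(z-\frac{\dot\omega}{r^2}\Big)\Big]
$$
and its derivative are in $\mathcal L_2$. So is $u^b-u=l_\sigma p[m^b-m]$. The noise $e=y^b-y$ makes the two records coincide. ∎

**Remark 2.** Proposition 4 covers every exponentially settling transient with nonvanishing flux, however rich. It also covers $r=r_*+1/\log(t+2)$ at constant speed. Slow decay alone is therefore not enough, and some condition such as (5) is needed. We do not claim that the spaces excluded in (5) are minimal.

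## VII. THE EXCITATION REQUIRED BY DREMBAO

In this section there is no noise. Fix six distinct $\alpha_l>0$ and let $H_l=\alpha_l/(p+\alpha_l)$. The identities in the Appendix of [1] show that the $l$-th row of its extended regressor is
$$
\Big(\alpha_l^{-1}H_l[p\,r^2]+H_l[\lambda\cdot m]-\lambda\cdot\psi_l,\ \ H_l[\dot\lambda],\ \ \psi_l,\ \ 1\Big), \tag{12}
$$
where $\psi_l=2\alpha_l^{-1}H_l[\dot\lambda]+H_l[m]$. This holds up to nonzero constant column factors and exponentially decaying terms. Each complex entry stands for two real ones, and $\Delta_e$ is the determinant of the regressor.

**Proposition 5.** The following hold for every choice of the six filters.

(a) On $\mathcal C$, if $\epsilon\in\ell_6$ or if $r$ is constant, then $\Delta_e\in\mathcal L_2$. For any constant gains, the flux and resistance estimators of [1] then each converge to the true value for at most one initial estimate.

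(b) If $\epsilon\notin\ell_6$ and $\epsilon_{k+1}/\epsilon_k\to1$, then $\Delta_e\notin\mathcal L_2$ for some trajectory in $\mathcal C^{\rm rep}$.

*Proof.* Set $\zeta=(s+j)/\varpi$ and $\chi=m-2\lambda-\zeta\dot\lambda$. We use $\alpha_l^{-1}pH_l=1-H_l$ and $\lambda\cdot m-r^2=r\dot r/a$. The first entry of (12) becomes $r^2+H_l[r\dot r]/a-\lambda\cdot\psi_l$, while $\psi_l=2\lambda+H_l[m-2\lambda]$. Column operations give
$$
\Delta_e=c_0\det\big(H_l[r\dot r],\ H_l[\dot\lambda],\ H_l[\chi],\ 1\big)_{l=1}^6+\varepsilon_t, \tag{13}
$$
where $c_0\ne0$ and $\varepsilon_t$ decays exponentially.

(a) Both $r\dot r$ and $\chi$ vanish at the steady state (3). By (4) and (6), they are $O(\epsilon_k)$ on window $k$. If $\epsilon\in\ell_6$, three real columns of (13) are therefore in $\mathcal L_6$, and the other three are bounded. Hölder's inequality gives $\Delta_e\in\mathcal L_2$. If $r$ is constant, the first column vanishes up to a decaying exponential.

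For either estimator of [1], with gain $\gamma$, two solutions differ by their initial difference times $\exp(-\gamma\int_0^t\Delta_e^2)$. This factor has a positive limit, so at most one solution has a vanishing error.

(b) Take (9) with $\eta_k=\epsilon_k$. The speed is constant, so $\chi=(1-a\zeta)(q-js)\lambda$, and $1-a\zeta\ne0$. On window $k$,
$$
r\dot r=-\tfrac12r_*^2\epsilon_k\dot g+O(\epsilon_k^2),\qquad q-js=\epsilon_k\Big(-\frac{\dot g}{2a}+jsg\Big)+O(\epsilon_k^2).
$$
Write $z_l=\alpha_l+j\varpi$. Sum the contributions of past windows, use $\epsilon_{k+1}/\epsilon_k\to1$, and integrate by parts. At $t=kT$ this gives
$$
\begin{aligned}
\epsilon_k^{-1}H_l[r\dot r]&\to\frac{\alpha_l^2r_*^2}{2(e^{\alpha_lT}-1)}\int_0^Te^{\alpha_lt}g\,dt,\\
\epsilon_k^{-1}e^{-j\varpi kT}H_l[\chi]&\to\frac{(1-a\zeta)r_*\alpha_l}{e^{z_lT}-1}\Big(\frac{z_l}{2a}+js\Big)\int_0^Te^{z_lt}g\,dt,\\
e^{-j\varpi kT}H_l[\dot\lambda]&\to j\varpi r_*\alpha_l/z_l .
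\end{aligned}
$$
The factors multiplying the integrals are nonzero, and the rotations $e^{-j\varpi kT}$ do not change the determinant.

The three real columns formed by $1$ and $\alpha_l/z_l$ are independent. Indeed, a dependence would give a nonzero combination of $\alpha^2+\varpi^2$, $\alpha^2$ and $\alpha\varpi$ with six roots.

The 19 functions $1$, $e^{\alpha_lt}$, $e^{\alpha_lt}\cos\varpi t$, $e^{\alpha_lt}\sin\varpi t$ are also independent, so their integrals against $g\in C_c^\infty(0,T)$ can be prescribed freely. Choose $\int g=0$, and choose the other 18 integrals so that the six limiting columns form a basis. Rescale $g$ to obtain $|g|\le1/2$.

The determinant in (13) now has modulus at least $c\epsilon_k^3$ at $t=kT$, for large $k$. On window $k$, its three small columns and their derivatives are $O(\epsilon_k)$, so its derivative is $O(\epsilon_k^3)$. Moreover, $\varepsilon_t=o(\epsilon_k^3)$. Thus $|\Delta_e|\ge c\epsilon_k^3$ on an interval of fixed length in every late window, and $\Delta_e\notin\mathcal L_2$. ∎

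**Remark 3.** The sixth power comes from overparameterization. A steady state excites only three of the six regressor directions, and the determinant loses a factor $\epsilon_k$ for each of the other three. Proposition 5 concerns the constant-gain estimators of [1], not every estimator built on that regression.

**Remark 4.** We have not imposed the hypothesis of [1] that $i$ and $v$ are absolutely integrable. For bounded signals it implies $H_l[\dot\lambda]\in\mathcal L_2$, and hence $\Delta_e\in\mathcal L_2$.

## VIII. AN EXAMPLE

Let $\Omega=2\pi/T\ne|\varpi|$ and $\vartheta>0$. At constant speed, take
$$
r(t)=r_*\big[1+\tfrac12(1+t)^{-\vartheta}\sin\Omega t\big].
$$
This trajectory lies in $\mathcal C^{\rm rep}$ with $\epsilon_k=(k+1)^{-\vartheta}$. DREMBAO fails for $\vartheta>1/6$, even with exact measurements. The observers based on (7a) and (7b) converge for all $\vartheta\le1/2$, under N1 and N2 respectively. If the same ripple is put on the speed while the flux norm is held constant, these two observers still converge, whereas DREMBAO fails for every $\vartheta$.

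If the waveform may change from window to window, the limit under N2 is $\vartheta=1/4$. For small amplitudes $\epsilon_k\propto(k+1)^{-\vartheta}$ and fixed noise, the minimax root mean square error of the resistance has order
$$
n^{2\vartheta-1/2}\ \ (\vartheta<1/4),\qquad(\log n)^{-1/2}\ \ (\vartheta=1/4),\qquad 1\ \ (\vartheta>1/4).
$$

## IX. CONCLUSIONS

For nondegenerate ripples around a rotating steady state, the excitation condition of [1] requires the sixth powers of the ripple sizes to have a divergent sum. Squares suffice under finite-energy noise. Under Ornstein–Uhlenbeck noise, fourth powers suffice in general and squares suffice for a repeating waveform. None of these three conditions can be weakened.

The lower bounds use noise on the voltage as well as on the current, and the observers run outside the control loop. Exactly known voltages, closed-loop operation and zero stator frequency are not treated here.

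## APPENDIX

### Proof of Lemma 1

*Construction.* Given $(y,b)$, put $x=\mathsf I[u]-l_\sigma m$. Along a solution, $\lambda-x$ is constant on the window. For a candidate flux $\mu$, define
$$
F(\mu)=\tfrac12|\mu|^2+b\,\mathsf I\big[|\mu|^2-\mu\cdot m\big],\qquad B=x+b\,\mathsf I[2x-m].
$$
Let $\Pi f$ be the component of $\mathsf I[f]$ orthogonal to the polynomials of degree at most two. The map $\Pi:\mathcal L_1\to\mathcal L_2$ is bounded, and its kernel consists of the affine functions. If $\mu-x$ is constant and $z\in\mathbb C$, then
$$
\Pi F(\mu+z)=\Pi F(\mu)+z\cdot\Pi B. \tag{14}
$$

We solve two linear least squares problems. First, set $\mu=x+z$, where $z$ minimizes $\|\Pi F(x+z)\|$. Let $G_1$ be the Gram determinant of $\operatorname{Re}\Pi B$ and $\operatorname{Im}\Pi B$. By Cramer's rule, $G_1\mu$ is polynomial in $(y,b)$.

Second, minimize over $z'\in\mathbb C$ and $\omega_0,\omega_1\in\mathbb R$ the norm of
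$$
\mathcal R=\mu-z'-\mathsf I\big[b(m-\mu)+j\omega'\mu\big],\qquad \omega'=\omega_0+\omega_1t+\kappa\,\mathsf I[\mu\times m].
$$
Let $G_2$ be the Gram determinant of the four regressors $1$, $j$, $j\mathsf I[\mu]$, $j\mathsf I[t\mu]$. For the optimal residual, $G_2\mathcal R$ is given by the bordered Gram determinant. It is thus a polynomial in $(\mu,m,b)$, of degree at most six in $\mu$, that vanishes when $G_2=0$. Consequently,
$$
D(y,b)(t,t'):=G_1^7G_2\,\mathcal R(t)\,\overline{m(t')},
$$
extended by zero where $G_1=0$ or $G_2=0$, is polynomial in $(y,b)$.

*Proof of (i) and (ii).* Rotating $y$ rotates $\mu$, $\mathcal R$ and $m$ by the same angle and preserves $G_1,G_2$. This proves (i).

Along a solution, $r\dot r=a(\lambda\cdot m-r^2)$. With $h=b-a$, it follows that
$$
\Pi F(\lambda)=-\frac{h}{2a}\,\Pi[r^2]. \tag{15}
$$
If $b=a$ and $G_1\ne0$, then $\mu=\lambda$. The true speed is then an admissible $\omega'$, so $\mathcal R=0$. This proves the first claim of (ii). The second follows because each element of $\mathcal S$ is produced by every resistance in $A$.

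*Proof of (iii).* On $\mathcal S\times A$,
$$
\Pi B=\Big(1+\frac{b(1-js)}{j\varpi}\Big)\Pi\lambda_*.
$$
The factor has imaginary part $-b/\varpi\neq0$. Since $\cos\varpi t$ and $\sin\varpi t$ are independent modulo affine functions, $G_1>0$. Then $\mu=\lambda_*$, and differentiating the four regressors shows that $G_2>0$.

By compactness, both Gram matrices are uniformly positive definite, and $\|m\|\ge c$, for $b\in A$ and $y$ near $\mathcal S$. By (6), this applies to $y_k$ if $\bar\epsilon$ is small. It remains to prove that
$$
\|\mathcal R\|\ge c\delta,\qquad \delta:=\epsilon_k|h|.
$$
We omit the window index on signals.

By (14) and (15), the constant $d=\mu-\lambda$ is $O(\delta)$. By (1), the admissible functions $\omega'$ are exactly
$$
\omega'=\omega-hs+\kappa\,\mathsf I[d\times m]+\varphi,
$$
with $\varphi$ real and affine. Differentiating $\mathcal R$ and using (1), (2), we obtain the exact identity
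$$
\frac{\dot{\mathcal R}}{\lambda}=-h(q-js)-j\kappa\,\mathsf I[d\times m]-j\varphi+(b-j\omega')\frac d\lambda. \tag{16}
$$
The choice $\varphi=0$, $\mathcal R(0)=0$ gives a residual of size $O(\delta)$. The optimal residual is no larger. Uniform positivity of the second Gram matrix then shows that the optimal $\varphi$ is $O(\delta)$. In particular, $\omega'=\varpi-bs+O(\epsilon_k)$.

Using (6) in (16) now gives
$$
h(q-js)=-\frac{\dot{\mathcal R}}{\lambda}+f+O(\epsilon_k\delta), \tag{17}
$$
where
$$
f=-j\kappa\,\mathsf I[d\times m_*]-j\varphi+\big(b-j(\varpi-bs)\big)\frac d{\lambda_*}.
$$
We integrate (17) and use three facts.

- By inspection, $\operatorname{Re}\mathsf I[f]\in\mathcal N_0$ and $\operatorname{Im}\mathsf I[f]\in\mathcal N_2$.
- Up to a constant, $\mathsf I[\dot{\mathcal R}/\lambda]=\mathcal R/\lambda+\mathsf I[\mathcal R\dot\lambda/\lambda^2]$, which has norm at most $C\|\mathcal R\|$.
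- By (2) and (4), up to a constant,
$$
\mathsf I[q-js]=\frac{\tilde r}{ar_*}+j\Big(\frac{\tilde\omega}{\kappa r_*^2}-\frac{2s}{r_*}\mathsf I[\tilde r]\Big)+O(\epsilon_k^2).
$$

The real part of the integrated identity gives
$$
|h|\operatorname{dist}(\tilde r,\mathcal N_0)\le C(\|\mathcal R\|+\epsilon_k\delta).
$$
The operator $\mathsf I$ is bounded and maps $\mathcal N_0$ into $\mathcal N_2$. The imaginary part therefore gives the same bound for $|h|\operatorname{dist}(\tilde\omega,\mathcal N_2)$. Adding the two bounds and using (5), we get
$$
\delta/K\le C(\|\mathcal R\|+\epsilon_k\delta).
$$
For small $\bar\epsilon$, this implies $\|\mathcal R\|\ge c\delta$. ∎

### Proof of Lemma 2

Since $e_0$ is centered, Taylor's formula gives
$$
(\mathcal E-1)P(y)=\sum_{l\ge2}\frac1{l!}\,\mathbb E\,\nabla^lP(y)[e_0,\dots,e_0].
$$
This polynomial has lower degree than $P$, and its coefficients are $O(\varsigma^2)$. Hence the sum defining $P^\sharp$ is finite, $\mathcal EP^\sharp=P$, and $P^\sharp-P$ has coefficients $O(\varsigma^2)$.

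By stationarity, $X_k:=P^\sharp(Y_k)-P(y_k)$ is centered. Taylor's formula also gives
$$
\|X_k\|\le\|\nabla P(y_k)\|\,\|e_k\|+C(\varsigma^2+\|e_k\|^2)(1+\|e_k\|)^{\deg P}.
$$
All moments of $\|\xi_k\|$ are finite, so
$$
v_k^2:=\mathbb E\|X_k\|^2\le C\varsigma^2\big(\|\nabla P(y_k)\|^2+\varsigma^2\big).
$$

Let $l>k$. By the Markov property, the conditional mean of $X_l$ given the past up to time $lT$ is a centered function of $\xi(lT)$, with root mean square at most $v_l$. The Ornstein–Uhlenbeck semigroup multiplies Hermite polynomials of degree $d$ by $e^{-d\nu t}$, so it contracts centered functions by $e^{-\nu t}$. Conditioning further on the past up to time $(k+1)T$ yields
$$
|\mathbb E\langle X_k,X_l\rangle|\le e^{-\nu T(l-k-1)}v_kv_l.
$$
Expanding the square and using $2|\gamma_k\gamma_l|v_kv_l\le\gamma_k^2v_k^2+\gamma_l^2v_l^2$, we obtain $\mathbb E\|\sum_{k<n}\gamma_kX_k\|^2\le C\sum_{k<n}\gamma_k^2v_k^2$. ∎

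## REFERENCES

[1] A. Pyrkin, A. Bobtsov, A. Vedyakov, R. Ortega, A. Vediakova and M. Sinetova, "A flux and speed observer for induction motors with unknown rotor resistance and load torque and no persistent excitation requirement," arXiv:2009.00966, 2020.

[2] H. Kubota and K. Matsuse, "Speed sensorless field-oriented control of induction motor with rotor resistance adaptation," *IEEE Trans. Industry Applications*, vol. 30, 1994.

[3] R. Marino, P. Tomei and C. M. Verrelli, "An adaptive tracking control from current measurements for induction motors with uncertain load torque and rotor resistance," *Automatica*, vol. 44, 2008.

[4] S. Ibarra-Rojas, J. Moreno and G. Espinosa-Pérez, "Global observability analysis of sensorless induction motors," *Automatica*, vol. 40, pp. 1079–1085, 2004.

[5] R. Ortega, J. G. Romero and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022.

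[6] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*, Birkhäuser, 1991.

[7] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353, 2026.

[8] P. P. Gallo, "Consistency of regression estimates when some variables are subject to error," *Communications in Statistics: Theory and Methods*, vol. 11, 1982.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[10] P. Bernard and L. Praly, "Estimation of position and resistance of a sensorless PMSM: a nonlinear Luenberger approach for a nonobservable system," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[11] A. Kukush, I. Markovsky and S. Van Huffel, "Consistent estimation in an implicit quadratic measurement error model," *Computational Statistics & Data Analysis*, vol. 47, 2004.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

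[13] E. J. Hannan, "The estimation of frequency," *Journal of Applied Probability*, vol. 10, 1973.
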